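# A Short Proof of the Kim–Ahn Bound for the Modified Subgradient Method

Claude

*Autonomous unpublished manuscript*

Kim and Ahn compared a step of the modified subgradient method of Camerini et al. with a standard subgradient step from the same point, for a convex function with a known, attained minimum. When the subgradient forms an obtuse angle with the preceding direction, they bounded from below the gain in squared distance to an optimal solution. We give a short, self-contained proof by treating the modification as a relaxation step taken from the standard iterate. The same proof covers all step factors in $(0,1]$, provided the compared steps use the same factor.

## 1. INTRODUCTION

Suppose that a convex function $f:R^n\to R$ attains its minimum, and that the minimum value is given. Poljak's method [7] looks for a minimizer by stepping against a subgradient. To reduce zigzagging, Camerini, Fratta, and Maffioli [3] add a multiple of the preceding direction to the subgradient whenever the two form an obtuse angle. A parameter $\gamma\in[0,2]$ controls this correction.

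Camerini et al. proved that every step of their method moves closer to each optimal solution. Kim and Ahn [5, Theorem 3.1] went further and quantified its advantage over Poljak's step, by a term containing the factor $\gamma(2-\gamma)$. Brännlund [2] later recovered the modification from an optimal choice of step size and direction. Wang, Johansson, and Zhang [8] analyzed the same step size with a fixed momentum coefficient.

The only proof of the Kim–Ahn theorem known to us is the original one. It refers both steps back to their common starting point and, using a lemma quoted from [3], bounds the gain by the difference of their squared lengths. A separate calculation then converts that difference into the asserted term.

Here we work from the point reached by the standard step. We show that the displacement from there to the modified iterate is a relaxation step with parameter $\gamma$, in the sense of Agmon [1] and of Motzkin and Schoenberg [6]. As in their method, the factor $2\gamma-\gamma^2$ comes from expanding one square, so no conversion is needed. That expansion and the two lemmas below are known. Our contribution is the observation that they apply to this displacement.

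## 2. PRELIMINARIES

Let $x^*$ be any optimal solution and let $f^*=f(x^*)$. The method starts from a point $x^1$ with $s^0=0$, and it terminates if it reaches an optimal point. At a nonoptimal point $x^k$, choose a subgradient $g^k$ and set

$$\delta_k=\lambda_k\,(f(x^k)-f^*),\qquad 0<\lambda_k\le 1.$$

The subgradient inequality $f(y)\ge f(x^k)+g^k\cdot(y-x^k)$, taken at $y=x^*$, gives

$$g^k\cdot(x^k-x^*)\ge f(x^k)-f^*\ge\delta_k>0. \tag{1}$$

The modified step is

$$x^{k+1}=x^k-\delta_k s^k/|s^k|^2,\qquad s^k=g^k+\beta_k s^{k-1}, \tag{2}$$

where, for a chosen $\gamma_k\in[0,2]$,

$$\beta_k=\begin{cases}-\gamma_k\,(s^{k-1}\cdot g^k)/|s^{k-1}|^2, & \text{if } s^{k-1}\cdot g^k<0,\\ 0, & \text{otherwise.}\end{cases} \tag{3}$$

The first lemma is essentially due to Camerini et al. [3]; see also [8, Lemma 4.2]. The second is the classical distance formula for inversion in a sphere.

**LEMMA 2.1:** Every iterate satisfies $s^{k-1}\cdot(x^k-x^*)\ge 0$.

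**PROOF:** Use induction, starting from $s^0=0$. By (2), (1), and $\beta_k\ge0$,

$$s^k\cdot(x^{k+1}-x^*)=s^k\cdot(x^k-x^*)-\delta_k\ge\beta_k\,s^{k-1}\cdot(x^k-x^*)\ge0.\qquad\blacksquare$$

At a nonoptimal iterate, every vector $g^k+ts^{k-1}$ with $t\ge0$ therefore has a positive inner product with $x^k-x^*$. All our step directions have this form, so none of them is zero.

**LEMMA 2.2:** For nonzero vectors $a$ and $b$,

$$\left|\frac{a}{|a|^2}-\frac{b}{|b|^2}\right|=\frac{|a-b|}{|a|\,|b|}.$$

**PROOF:** The square of either side is $(|a|^2-2a\cdot b+|b|^2)/(|a|^2|b|^2)$. ■

## 3. THE DISTANCE BOUND

Following [5], we compare $x^{k+1}$ with two other points computed from $x^k$. One is the standard iterate

$$\bar x^{k+1}=x^k-\delta_k g^k/|g^k|^2. \tag{4}$$

The other, defined when $s^{k-1}\cdot g^k<0$, is the modified iterate for $\gamma_k=1$:

$$x_c^{k+1}=x^k-\delta_k s_c^k/|s_c^k|^2,\qquad s_c^k=g^k-(s^{k-1}\cdot g^k)\,s^{k-1}/|s^{k-1}|^2. \tag{5}$$

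The theorem of Kim and Ahn is the case $\lambda_k=1$ of the next statement. They mention, without details, that other step factors can also be treated.

**THEOREM 3.1:** Let $x^k$ be a nonoptimal iterate of (2)–(3) with $s^{k-1}\cdot g^k<0$, and let $0\le\gamma_k\le2$. Every optimal solution $x^*$ satisfies

$$|x^*-x^{k+1}|^2\le|x^*-\bar x^{k+1}|^2-\gamma_k(2-\gamma_k)\frac{|s_c^k|^2}{|s^k|^2}\,|x_c^{k+1}-\bar x^{k+1}|^2.$$

**PROOF:** Place the origin at $x^*$, drop the index $k$, and write $x^+,\bar x,x_c$ for the three new points.

Let $h=s_c-g$. By (5), $h$ is a positive multiple of $s^{k-1}$, and $-h$ is the component of $g$ along $s^{k-1}$, so $h\cdot g=-|h|^2$. Passing from $g$ to $s=g+\gamma h$ only multiplies this component by $1-\gamma\in[-1,1]$, so $|s|\le|g|$. Take the inner product of (4) with $g$ and with $h$. By (1) and Lemma 2.1, respectively,

$$g\cdot\bar x\ge0,\qquad h\cdot\bar x\ge\delta|h|^2/|g|^2. \tag{6}$$

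Put $r=\delta|h|/(|g|\,|s|)$. Lemma 2.2, applied to the pairs $s,g$ and $s_c,g$, gives

$$|\bar x-x^+|=\gamma r,\qquad (|s_c|/|s|)\,|x_c-\bar x|=r. \tag{7}$$

Thus the term subtracted in the theorem is $\gamma(2-\gamma)r^2$. By $|s|\le|g|$ and the two inequalities (6), used in turn,

$$(\bar x-x^+)\cdot\bar x=\delta\left(\frac{s\cdot\bar x}{|s|^2}-\frac{g\cdot\bar x}{|g|^2}\right)\ge\frac{\delta\,(s-g)\cdot\bar x}{|s|^2}=\frac{\gamma\delta\,h\cdot\bar x}{|s|^2}\ge\gamma r^2. \tag{8}$$

Hence

$$|x^+|^2=|\bar x|^2-2(\bar x-x^+)\cdot\bar x+|\bar x-x^+|^2\le|\bar x|^2-2\gamma r^2+\gamma^2r^2.\qquad\blacksquare$$

To see the relaxation step in this proof, let $\gamma>0$ and put $u=(\bar x-x^+)/\gamma$. By (7), $|u|=r>0$. By (8), the halfspace

$$H=\{y:\ u\cdot(\bar x-y)\ge|u|^2\},$$

which depends on $\gamma$, contains every optimal solution. The point of $H$ nearest to $\bar x$ is $\bar x-u$. So $x^+=\bar x-\gamma u$ is the projection of the standard iterate onto $H$, relaxed by the factor $\gamma$.

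The bound can accordingly be written without $s_c^k$ and $x_c^{k+1}$, in the form usual for relaxed projections (see, for example, [4]).

**COROLLARY 3.1:** If the hypotheses of Theorem 3.1 hold and $\gamma_k>0$, then

$$\begin{aligned}|x^*-x^{k+1}|^2&\le|x^*-\bar x^{k+1}|^2-\frac{2-\gamma_k}{\gamma_k}\,|x^{k+1}-\bar x^{k+1}|^2\\ &\le|x^*-x^k|^2-\lambda_k(2-\lambda_k)\frac{(f(x^k)-f^*)^2}{|g^k|^2}-\frac{2-\gamma_k}{\gamma_k}\,|x^{k+1}-\bar x^{k+1}|^2.\end{aligned}$$

**PROOF:** The first line is Theorem 3.1 rewritten by (7). For the second, expand $|x^*-\bar x^{k+1}|^2$ using (4), and apply (1). ■

Taking $\lambda_k=\gamma_k=1$ recovers [5, Corollary 3.2].

The bound of Theorem 3.1 can be attained. Let $f$ be a norm and let all step factors equal 1. The subgradient inequality at $y=0$ and $y=2x^k$ gives $g^k\cdot x^k=f(x^k)=\delta_k$ at every step. Equality then holds in Lemma 2.1, and hence in (6), (8), and the theorem whenever $s^{k-1}\cdot g^k<0$. Such steps occur: for $f(y)=|y_1|+2|y_2|$ and $x^1=(3,1)$, we get $x^2=(2,-1)$ and $s^1\cdot g^2=-3$.

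## 4. CONCLUSIONS

With a known optimal value and step factors in $(0,1]$, a step of Camerini et al. that alters the subgradient is a standard step followed by a relaxed projection with parameter $\gamma_k$. The Kim–Ahn bound is the ordinary distance estimate for that projection. Its proof needs only the lengths (7), the inner product estimate (8), and the expansion of a square.

## REFERENCES

[1] Agmon, S., "The Relaxation Method for Linear Inequalities," *Canadian Journal of Mathematics*, **6**, 382–392 (1954).

[2] Brännlund, U., "A Generalized Subgradient Method with Relaxation Step," *Mathematical Programming*, **71**, 207–219 (1995).

[3] Camerini, P. M., Fratta, L., and Maffioli, F., "On Improving Relaxation Methods by Modified Gradient Techniques," *Mathematical Programming Study*, **3**, 26–34 (1975).

[4] Cegielski, A., and Censor, Y., "Extrapolation and Local Acceleration of an Iterative Process for Common Fixed Point Problems," arXiv:1204.4284 (2012).

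[5] Kim, S., and Ahn, H., "Convergence Properties of the Modified Subgradient Method of Camerini et al.," *Naval Research Logistics*, **37**, 961–966 (1990).

[6] Motzkin, T. S., and Schoenberg, I. J., "The Relaxation Method for Linear Inequalities," *Canadian Journal of Mathematics*, **6**, 393–404 (1954).

[7] Poljak, B. T., "Minimization of Nonsmooth Functionals," *USSR Computational Mathematics and Mathematical Physics*, **9**, 14–29 (1969).

[8] Wang, X., Johansson, M., and Zhang, T., "Generalized Polyak Step Size for First Order Optimization with Momentum," *Proceedings of the 40th International Conference on Machine Learning*, PMLR **202** (2023); arXiv:2305.12939.
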